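\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hell}{\mathrm{Hell}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\newcommand{\Clip}{C_{\mathrm{Lip}}}
\newcommand{\Ebest}{\mathcal{E}_{\mathrm{best}}}
\newcommand{\Esing}{\mathcal{E}_{\mathrm{sing}}}
\newcommand{\Egen}{\mathcal{E}_{\mathrm{gen}}}
\newcommand{\Etrun}{\mathcal{E}_{\mathrm{trun}}}

\begin{document}
\title[Convergence of tensor reconstruction for densities]{A short proof of a priori convergence for the low-rank tensor reconstruction of densities}
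\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15, 62G07, 15A69, 65C20}

\begin{abstract}
Eigel, Gruhlke and Marschall approximate a probability density by pulling it back through a transport map, fitting tensor trains on bounded layers and attaching a Gaussian tail. Their main theorem bounds the error in the Hellinger distance and the Kullback--Leibler divergence. This paper gives a short, self-contained proof. Both bounds follow from one pointwise inequality for unnormalized densities, which reduces them to the mean-square error on the layers. For the mean-square loss, the estimate has explicit constants and is quadratic rather than linear in the approximation errors. The proof also covers two points that the original argument leaves out: the normalization constant, and the pointwise bounds that a rank truncation may violate.
\end{abstract}

\maketitle

\section{Overview}

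We give a simple proof of the a priori convergence theorem of Eigel, Gruhlke and Marschall \cite[Theorem~4.3]{EGM}.\footnote{All numbers and comparisons refer to the arXiv version of August 2020.} It bounds the error of a layered tensor train (TT) surrogate of a density by four contributions. These stem from the ansatz space, the rank truncation, the sampling and the truncation of the domain.

The proof in \cite{EGM}, the only one known to us, treats the two error measures separately. The Hellinger distance is estimated through $L^1$ and $L^2$ norms. The Kullback--Leibler (KL) divergence is estimated through a second, logarithmic loss. This requires a compatibility lemma for each loss, global Lipschitz estimates for the cost functionals, and the analysis of the Variational Monte Carlo (VMC) method in \cite{ESTW}.

Our starting point is that the surrogate is bounded from below on each layer by construction. Both error measures are therefore dominated by a multiple of the \emph{squared} $L^2$ error, up to a tail term, and the surrogate need not be normalized first. The squared $L^2$ error is the cost functional of least squares regression, so it equals the squared distance to the model class plus the generalization error. Thus one argument with one loss gives both estimates. The probability bound takes one application of Hoeffding's inequality and a union bound. No result of \cite{EGM} or \cite{ESTW} is used.

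One further lemma has no counterpart in \cite{EGM}. There, the rank truncation of the best approximation is treated as a member of the model class, although it may violate the pointwise bounds defining that class. Lemma~\ref{lem:rank} restores the bounds without raising the ranks. A reader who grants this step may skip the lemma.

Most ingredients are classical. The KL divergence of unnormalized densities is the $I$-divergence of \cite{Csiszar}, and its behavior under rescaling is recorded e.g.\ in \cite[Appendix~D]{SJMF}. For the comparison of the Hellinger, KL and $\chi^2$ divergences see \cite[Section~2.4]{Tsybakov}. The closest error analyses are those of Cui and Dolgov \cite[Section~3.3]{CD} and of Westermann and Zech \cite{WZ}. They use the stability of the Hellinger distance under normalization, but for a different surrogate, which approximates the square root of the density. Our covering argument is a one-sided form of the one in \cite{CS,ESTW}. Pointwise constraints on low-rank tensors have been enforced by alternating projections \cite{Budzinskiy}, by adding a rank-one tensor \cite{MT} and by correcting a single factor \cite{KNW}. We have not seen Lemma~\ref{lem:rank} elsewhere, although moving towards a strictly feasible point is a standard device in convex optimization.

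\bigskip

Section~\ref{sec:density} describes the surrogate and proves the basic inequality. Section~\ref{sec:tt} deals with rank truncation and sampling on a single layer. Section~\ref{sec:error} contains the theorem and its proof, followed by examples that show what its constants can and cannot be.

\section{Density representation}\label{sec:density}

This section reduces both error measures to a weighted $L^2$ error and a tail term. All integrals are Lebesgue integrals. As in \cite{EGM}, for probability densities $h_1,h_2$ on $X=\R^d$ we set
\[
\dd_\Hell(h_1,h_2)=\int\bigl(\sqrt{h_1}-\sqrt{h_2}\bigr)^2,\qquad
\dd_\KL(h_1,h_2)=\int h_1\log\frac{h_1}{h_2}.
\]

\subsection{Layer based representation}

Let $f$ be the target probability density and $\tilde T$ a diffeomorphism of $\R^d$. The \emph{perturbed prior}, called $\tilde f_0$ in \cite{EGM}, is
\[
p=(f\circ\tilde T)\,|\det\mathcal J_{\tilde T}|.
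\]
A compact set $K$ is divided, up to a null set, into disjoint domains $X^1,\dots,X^L$, the \emph{layers}. Let $\gamma$ be the Gaussian density with mean $\mu$ and positive definite covariance $\Sigma$. Given bounded positive approximations $\hat v^\ell$ of $p$ on the layers, put
\[
q=\hat v^\ell\ \text{ on }X^\ell,\qquad q=\gamma\ \text{ on }X\setminus K,\qquad Z=\int q.
\]
The surrogate $\tilde f^{\mathrm{TT}}$ is the push-forward of the density $q/Z$ under $\tilde T$. We define the tail terms
\[
\tau_\Hell=2\int_{X\setminus K}(p+\gamma),\qquad
\tau_\KL=\int_{X\setminus K}\Bigl(p\log\frac p\gamma+\gamma\Bigr),
\]
and write $\varphi(a,b)=a\log(a/b)-a+b$ for $a\ge0$, $b>0$, with $0\log0=0$.

\begin{lemma}[\textbf{basic inequality}]\label{lem:basic}
For $\sharp\in\{\KL,\Hell\}$,
\[
\dd_\sharp(f,\tilde f^{\mathrm{TT}})\le2\int_K\varphi(p,q)+\tau_\sharp\le2\int_K\frac{(p-q)^2}{q}+\tau_\sharp .
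\]
\end{lemma}

\begin{proof}
The inequality $\log t\le t-1$, at $t=\sqrt{b/a}$ and at $t=a/b$, gives
\begin{equation}\label{eq:chain}
(\sqrt a-\sqrt b)^2\le\varphi(a,b)\le(a-b)^2/b,
\end{equation}
which also holds for $a=0$. The substitution $y=\tilde T(x)$ shows that $\dd_\sharp(f,\tilde f^{\mathrm{TT}})=\dd_\sharp(p,q/Z)$. With $\rho=\int\sqrt{pq/Z}\in[0,1]$ we have
\begin{align*}
\int\varphi(p,q)&=\dd_\KL(p,q/Z)+Z-1-\log Z\ge\dd_\KL(p,q/Z),\\
\int(\sqrt p-\sqrt q)^2&=1-\rho^2+(\sqrt Z-\rho)^2\ge1-\rho=\tfrac12\dd_\Hell(p,q/Z).
\end{align*}
Split the integrals on the left. On $K$ apply \eqref{eq:chain}. On $X\setminus K$ discard the terms $-p$ and $-2\sqrt{p\gamma}$, respectively.
\end{proof}

\subsection{Layer truncation}

Suppose that $p$ has \emph{outer polynomial exponential decay}, that is,
\begin{equation}\label{eq:decay}
p\le\tilde C e^{-\pi^+}\quad\text{on }X\setminus K
\end{equation}
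for some $\tilde C>0$ and a polynomial $\pi^+$ that is positive there. Let $R\ge0$ be such that $K$ contains the open ball $B_R(\mu)$, and let $C_\Sigma=\frac12\lambda_{\min}(\Sigma^{-1})$. With the upper incomplete Gamma function $\Gamma(\cdot,\cdot)$, the truncation errors of \cite{EGM} are
\begin{align*}
(\Etrun^\Hell)^2&=\int_{X\setminus K}e^{-\pi^+}+\Gamma(d/2,C_\Sigma R^2),\\
\Etrun^\KL&=\int_{X\setminus K}\bigl(\tfrac12\|x\|_{\Sigma^{-1}}^2+\pi^+\bigr)e^{-\pi^+}.
\end{align*}
Both are positive. We take the one under consideration to be finite, since otherwise there is nothing to prove. If $\Etrun^\KL$ is finite then so is $\Etrun^\Hell$, because $\frac12\|x\|^2_{\Sigma^{-1}}\ge1$ outside a bounded set.

\begin{lemma}[\textbf{tail terms}]\label{lem:tail}
There is $c=c(\tilde C,\mu,\Sigma,d)$ such that $\tau_\sharp\le C_\sharp\Etrun^\sharp$ with
\[
C_\Hell=c,\qquad C_\KL=c\,\bigl(1+(\Etrun^\Hell)^2/\Etrun^\KL\bigr).
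\]
\end{lemma}

\begin{proof}
Implied constants depend only on $\tilde C,\mu,\Sigma,d$. Under $\gamma$, the variable $\frac12\|x-\mu\|_{\Sigma^{-1}}^2$ has the Gamma distribution with shape $d/2$, and it is at least $C_\Sigma R^2$ outside $K$. Hence $\int_{X\setminus K}\gamma\le\Gamma(d/2,C_\Sigma R^2)/\Gamma(d/2)$. With \eqref{eq:decay} and $\tau_\Hell\le4$ this gives
\[
\tau_\Hell\lesssim\min\{1,(\Etrun^\Hell)^2\}\le\Etrun^\Hell .
\]
Outside $K$ we have $\log(p/\gamma)\le\log(\tilde C/\gamma)\lesssim1+\frac12\|x\|_{\Sigma^{-1}}^2$. Using \eqref{eq:decay} again, we obtain $\tau_\KL\lesssim\Etrun^\KL+(\Etrun^\Hell)^2$.
\end{proof}

\section{Low-rank tensor train format}\label{sec:tt}

In this section we fix a layer $X^\ell$, of volume $m$, and mostly omit the index $\ell$. The layer is the image of a product set $\hat X=\hat X_1\times\dots\times\hat X_d$ under a diffeomorphism $\Phi$ such that $|\det\mathcal J_\Phi|$ is a product of univariate weights. We identify functions on $\hat X$ and on $X^\ell$ through $\Phi$. The weighted norm of \cite{EGM} then becomes the norm $\|\cdot\|$ of $L^2(X^\ell)$, and sampling from the weight becomes uniform sampling on $X^\ell$.

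Let $\V_i$ be a finite dimensional space of functions on $\hat X_i$ that contains the constants and has a bounded orthonormal basis. The polynomial and trigonometric spaces of \cite{EGM} are of this kind. Let $\V_\Lambda=\bigotimes_i\V_i$, with orthonormal product basis $(P_\alpha)_{\alpha\in\Lambda}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:inverse}
\|v\|_\infty\le\kappa\|v\|\quad\text{for }v\in\V_\Lambda,\qquad\text{where }\kappa^2=\sup_x\sum_{\alpha\in\Lambda}P_\alpha(x)^2 .
\end{equation}
For ranks $\bm r=(r_1,\dots,r_{d-1})$ and $r_0=r_d=1$, the set $\M_{\bm r}$ of \emph{tensor trains} consists of the products
\[
u(x)=G_1(x_1)\cdots G_d(x_d),
\]
where the \emph{core} $G_i$ is an $r_{i-1}\times r_i$ matrix with entries in $\V_i$. Given $0<\lc<\uc<\infty$, the \emph{model class} is
\[
\M=\{u\in\M_{\bm r}:\ \lc\le u\le\uc\}.
\]
It contains the constant $\lc$. It is compact, since $u\in\M_{\bm r}$ exactly when the $i$th unfolding of its coefficient tensor has rank at most $r_i$ for all $i$ \cite{Oseledets}.

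Let $v_\Lambda$ be the best approximation of $p\in L^2(X^\ell)$ in $\{v\in\V_\Lambda:\lc\le v\le\uc\}$. Let $u_\Lambda\in\M_{\bm r}$ be any low-rank approximation of $v_\Lambda$, for instance the best one or the one obtained by truncated singular value decompositions. Set
\[
\Ebest=\|p-v_\Lambda\|,\qquad\Esing=\|v_\Lambda-u_\Lambda\|.
\]
By Parseval's identity, $\Esing$ is the Frobenius distance of the coefficient tensors. The triangle inequality gives
\begin{equation}\label{eq:approx}
e:=\min_{v\in\M}\|p-v\|\le\Ebest+A\,\Esing,\qquad
A=\begin{cases}1,&u_\Lambda\in\M,\\ (1+4d\,\uc/\lc)\,\kappa\sqrt m,&u_\Lambda\notin\M,\end{cases}
\end{equation}
where the second case uses \eqref{eq:inverse} and the following lemma. Note that $A\ge1$, by \eqref{eq:inverse} with $v=1$.

\begin{lemma}[\textbf{restoring the bounds}]\label{lem:rank}
If $\lc\le v\le\uc$ and $u\in\M_{\bm r}$, then some $u'\in\M$ satisfies $\|v-u'\|_\infty\le(1+4d\,\uc/\lc)\|v-u\|_\infty$.
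\end{lemma}

\begin{proof}
Put $D=4d\,\uc/\lc$, $\eta=\|v-u\|_\infty$ and $\eta_0=(\uc-\lc)/D$. If $\eta\ge\eta_0$, take $u'=\lc$. Otherwise $u$ has values in $[a,b]:=[\lc-\eta,\uc+\eta]$, and $a\ge\lc/2$.

It suffices to find $w\in\M_{\bm r}$ that differs from $u$ in only one core and has values in $[a+\eta_0,b-\eta_0]\subset[\lc,\uc]$. Indeed, for $t=\eta/\eta_0$ the function $u'=(1-t)u+tw$ then lies in $\M$, and $|v-u'|\le\eta+t(\uc-\lc)=(1+D)\eta$.

Write $U_k=G_1\cdots G_k$ and $W_k=G_{k+1}\cdots G_d$, with $U_0=W_d=1$. For $0<k<d$, let $\alpha$ and $\beta$ range over the closed convex hulls of the values of $U_k$ and $W_k$, respectively. Then $\alpha\beta\in[a,b]$. By von Neumann's minimax theorem, a bilinear function on a product of nonempty compact convex sets in finite dimensions has a saddle point (see \cite{Sion}). A saddle point $(\alpha_k,\beta_k)$ of $\alpha\beta$, with value $s_k$, satisfies
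\[
s_k\le U_k\beta_k\le b,\qquad a\le\alpha_kW_k\le s_k .
\]
The first relation also holds for $k=0$ with $\beta_0=s_0=b$, and the second for $k=d$ with $\alpha_d=s_d=a$. Since $s_0-s_d=b-a$, some $k$ has $s_{k-1}-s_k\ge(b-a)/d$. For this $k$,
\[
\theta:=\frac{s_{k-1}-s_k}{s_{k-1}+s_k}\ge\frac{b-a}{2db}\ge\frac{\uc-\lc}{2d\,\uc},\qquad\text{so that}\quad b\theta\ge a\theta\ge\eta_0 .
\]
Replace $G_k$ by the constant matrix $2\beta_{k-1}\alpha_k/(s_{k-1}+s_k)$. The resulting function
\[
w=\frac{2\,(U_{k-1}\beta_{k-1})(\alpha_kW_k)}{s_{k-1}+s_k}
\]
has values in $[a(1+\theta),b(1-\theta)]\subset[a+\eta_0,b-\eta_0]$.
\end{proof}

\subsection{Tensor train regression by Variational Monte Carlo}

Two losses are considered in \cite{EGM}: the \emph{mean-square loss} $\iota(v,x)=(v(x)-p(x))^2$, used in the computations there, and the \emph{logarithmic loss} $\iota(v,x)=-p(x)\log v(x)$. For independent uniform samples $x^1,\dots,x^N\in X^\ell$, let
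\[
\J(v)=\int_{X^\ell}\iota(v,x)\,\dd x,\qquad\J_N(v)=\frac mN\sum_{k=1}^N\iota(v,x^k).
\]
Let $v^*$ minimize $\J$ over $\M$. The layer approximation $\hat v$ is a measurably chosen minimizer of $\J_N$ over $\M$, and the \emph{generalization error} is
\[
\Egen=\J(\hat v)-\J(v^*).
\]
We write $\nu(\M,\epsilon)$ for the least number of open $\|\cdot\|$-balls of radius $\epsilon$ that cover $\M$. As throughout \cite[Section~3.1]{EGM}, the function to be fitted is taken to be bounded in the statistical estimate.

\begin{lemma}[\textbf{generalization error}]\label{lem:gen}
Let $p\le H$ on $X^\ell$, and put $\Clip=m\max\{2(\uc+H),\,1+H/\lc\}$. For either loss and all $\epsilon>0$,
\[
\mathbb P(\Egen>\epsilon)\le\nu\Bigl(\M,\frac{\epsilon}{4\kappa\Clip}\Bigr)\exp\Bigl(-\frac{N\epsilon^2}{8(\uc\,\Clip)^2}\Bigr).
\]
\end{lemma}

\begin{proof}
By the mean value theorem, $m|\iota(u,x)-\iota(v,x)|\le\Clip|u(x)-v(x)|$ for $u,v\in\M$. Take a minimal cover of $\M$ by balls of the stated radius. By \eqref{eq:inverse}, $\J_N$ varies by at most $\epsilon/2$ on the part of $\M$ in any one ball. Call $v\in\M$ \emph{bad} if $\J(v)-\J(v^*)>\epsilon$, and fix a bad $v_j$ in each ball that contains one. If $\hat v$ is bad, then for some $j$
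\[
\J_N(v_j)-\J_N(v^*)\le\J_N(v_j)-\J_N(\hat v)\le\epsilon/2 .
\]
For fixed $j$, the left-hand side has expectation greater than $\epsilon$. It is the mean of $N$ independent variables with values in $[-S,S]$, where $S=\uc\,\Clip$. By Hoeffding's inequality \cite[Theorem~2]{Hoeffding}, such a mean lies at least $t$ below its expectation with probability at most $\exp(-Nt^2/(2S^2))$. Take $t=\epsilon/2$ and sum over $j$.
\end{proof}

\section{Error estimates}\label{sec:error}

We now combine the layers, so the quantities of Section~\ref{sec:tt} carry the index $\ell$ again. The following part of \cite[Assumption~4.2]{EGM} is all that we need.

\begin{assumption}\label{ass}
The perturbed prior $p$ belongs to $L^2(K)$ and satisfies \eqref{eq:decay}. Each layer is parametrized by a product set as in Section~\ref{sec:tt}.
\end{assumption}

Put $B_\ell=\|p\|_{L^2(X^\ell)}+\uc^\ell\sqrt{m_\ell}$, so that $\|p-v\|_{L^2(X^\ell)}\le B_\ell$ for all $v\in\M^\ell$. Parts (i) and (ii) below are \cite[Theorem~4.3]{EGM}. Part (iii) is the quantitative form that the proof delivers.

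\begin{theorem}[\textbf{a priori convergence}]\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Fix bounds $0<\lc^\ell<\uc^\ell<\infty$, sample sizes $N^\ell$, one of the two losses, and $\sharp\in\{\KL,\Hell\}$.
\begin{enumerate}
\item[(i)] There is a constant $C$, independent of the samples and their number, with
\begin{equation}\label{eq:main}
\dd_\sharp(f,\tilde f^{\mathrm{TT}})\le C\Bigl(\sum_{\ell=1}^L\bigl(\Ebest^\ell+\Esing^\ell+\Egen^\ell\bigr)+\Etrun^\sharp\Bigr).
\end{equation}
\item[(ii)] There are $C^\ell,C_\iota^\ell>0$ such that, for all $\epsilon>0$,
\[
\mathbb P(\Egen^\ell>\epsilon)\le2\nu(\M^\ell,C^\ell\epsilon)\,\delta^\ell(\epsilon/4,N^\ell),\qquad\delta^\ell(\epsilon,N)=2e^{-2\epsilon^2N/C_\iota^\ell}.
\]
They are independent of $N^\ell$ if $p$ is bounded on $X^\ell$.
\item[(iii)] For the mean-square loss,
\begin{equation}\label{eq:sharp}
\dd_\sharp(f,\tilde f^{\mathrm{TT}})\le\sum_{\ell=1}^L\frac{2}{\lc^\ell}\Bigl(\bigl(\Ebest^\ell+A_\ell\Esing^\ell\bigr)^2+\Egen^\ell\Bigr)+C_\sharp\Etrun^\sharp,
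\end{equation}
and \eqref{eq:main} holds with $C=\max\{C_\sharp,\ \max_\ell2(1+A_\ell B_\ell)/\lc^\ell\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $q=\hat v^\ell\ge\lc^\ell$ on $X^\ell$, Lemmas~\ref{lem:basic} and~\ref{lem:tail} give
\begin{equation}\label{eq:master}
\dd_\sharp(f,\tilde f^{\mathrm{TT}})\le\sum_{\ell=1}^L\frac2{\lc^\ell}\,\|p-\hat v^\ell\|_{L^2(X^\ell)}^2+C_\sharp\Etrun^\sharp .
\end{equation}
For the mean-square loss, $\|p-\hat v^\ell\|_{L^2(X^\ell)}^2=e_\ell^2+\Egen^\ell$ by definition. Now \eqref{eq:approx} yields \eqref{eq:sharp}. Using $e_\ell^2\le B_\ell e_\ell$ first, it yields \eqref{eq:main} with the constant in (iii). For the logarithmic loss, \eqref{eq:master} gives \eqref{eq:main} with
\begin{equation}\label{eq:crude}
C=C_\sharp+\frac1{\Etrun^\sharp}\sum_{\ell=1}^L\frac{2B_\ell^2}{\lc^\ell}.
\end{equation}

For bounded $p$, part (ii) is Lemma~\ref{lem:gen} with $C^\ell=1/(4\kappa_\ell\Clip^\ell)$ and $C_\iota^\ell=(\uc^\ell\Clip^\ell)^2$, with a factor $4$ to spare. For unbounded $p$ we still have $\Egen^\ell\le S_\ell$ for a constant $S_\ell>0$, since $\J$ is bounded on $\M^\ell$. The choice $C^\ell=1$, $C_\iota^\ell=N^\ell S_\ell^2$ then makes the right-hand side exceed $1$ for all $\epsilon\le S_\ell$.
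\end{proof}

\subsection{Dependence of the constants}

The theorem in \cite{EGM} does not say what $C$ may depend on. The value \eqref{eq:crude} works for both losses and is independent of the ansatz spaces, ranks and samples. However, it says nothing about convergence, which is the reason for proving (iii). The following examples show that the logarithmic loss admits no analogue of (iii). They also show that neither the quotient in $C_\KL$ nor the factor $A_\ell$ can be dropped.

\begin{example}\label{ex}
Let $L=1$ and $K=[0,1]^d$ with center $\mu$, let $R=\frac12$, and let $\tilde T$ and $\Phi$ be the identity. The densities below vanish outside $K$, so \eqref{eq:decay} holds with $\tilde C=1$ and $\pi^+=n(1+|x|^2)$ for every $n$. For $\Sigma=I/n$, both truncation errors tend to $0$ as $n\to\infty$.

(a) \emph{The logarithmic loss.} Take $p=\frac12+x_1$ on $K$, affine ansatz functions, $\lc=\frac12$, $\uc=\frac32$ and $u_\Lambda=p$. The constant $\uc$ minimizes both $\J$ and $\J_N$, so $\Ebest=\Esing=\Egen=0$. The surrogate is constant on $K$, and hence
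\[
\dd_\KL\ge\dd_\Hell\ge2-2\int_K\sqrt p>0
\]
uniformly in $n$. Thus $C$ must grow at least like $1/\Etrun^\sharp$, as it does in \eqref{eq:crude}.

(b) \emph{The Gaussian tail.} Take the mean-square loss, $p=1$ on $K$, constant ansatz functions, the same bounds and $\Sigma=I$. Then $\hat v=p$ and the three layer errors vanish. But $\dd_\KL=\log(1+\int_{X\setminus K}\gamma)$ is positive and independent of $n$, while $\Etrun^\KL\to0$.

(c) \emph{The rank truncation.} Take the mean-square loss, $d=3$ and ranks one. Let $\V_i$ be spanned by $1$ and the indicator $\chi$ of $(0,s)$, with $s$ small. Put $u_\Lambda=c\prod_i(1+\chi(x_i))$ and $p=\min\{u_\Lambda,4c\}$ on $K$, where $c=1+O(s)$ normalizes $p$. For $\lc=c$ and $\uc=4c$ we get $\Ebest=0$ and $\Esing=4cs^{3/2}$.

Every $v\in\M$ is a multiple of $\prod_i(1+t_i\chi(x_i))$ with $t_i>-1$ and $\prod_i(1+t_i)\le4$. So for some $i$ the surrogate gives the slab $\{x\in K:x_i<s\}$ mass at most $4^{1/3}s/(1-s)$, whereas $p$ gives it mass $2s+O(s^2)$. The triangle inequality in $L^2$ of the slab yields $\dd_\Hell\gtrsim s\gg\Esing$. For fixed $s$ and $\Sigma=I/n$, the remaining errors tend to $0$ in probability as $n,N\to\infty$.
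\end{example}

\begin{remark}
The failure in Example~\ref{ex}(a) comes from the normalization constant, which is omitted in the proof in \cite{EGM}. We have $\dd_\KL=\log Z+\int p\log(p/q)$, and $p\log(p/v)\le p\,|p-v|/\lc^\ell$ for $v\in\M^\ell$. Hence the logarithmic loss satisfies
\[
\dd_\KL(f,\tilde f^{\mathrm{TT}})\le\log Z+\sum_{\ell=1}^L\Bigl(\frac{B_\ell\,e_\ell}{\lc^\ell}+\Egen^\ell\Bigr)+C_\KL\Etrun^\KL,
\]
but nothing forces $\log Z$ to be small. The remedy is the loss $\iota(v,x)=v(x)-p(x)\log v(x)$. Its cost functional is $\int_{X^\ell}\varphi(p,v)$ up to an additive constant, so \eqref{eq:chain} gives $\int_{X^\ell}\varphi(p,\hat v^\ell)\le e_\ell^2/\lc^\ell+\Egen^\ell$. By Lemma~\ref{lem:basic}, estimate \eqref{eq:sharp} then holds with $\lc^\ell\Egen^\ell$ in place of $\Egen^\ell$. Lemma~\ref{lem:gen} holds for this loss without change.
\end{remark}

\section{Conclusion}

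The convergence theorem of \cite{EGM} rests on the pointwise inequality \eqref{eq:chain} and on the lower bound built into the model class. A single least squares reconstruction controls both the Hellinger distance and the KL divergence, quadratically in the approximation errors. In particular, the logarithmic loss is not needed for the KL estimate.

\end{document}
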